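\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Step-Size Thresholds for the Proximal Gradient Method\\ Under the Polyak-{\L}ojasiewicz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For composite functions satisfying the Polyak-{\L}ojasiewicz (PL) inequality, the exact worst-case rate of the proximal gradient method was known only for step sizes up to $1/L$. We determine it for every step size in $(0,2/L)$ outside an explicit interval $(\gamma_1,\gamma_2)$, and it is attained there by quadratics. For a nonconvex smooth part, $\gamma_1L$ is the golden ratio and $\gamma_2L=1+\sqrt{L/(L+\mu)}$, where $\mu<L$ is the PL constant. Both thresholds are sharp: for each step size between them we construct a planar problem on which every iteration is strictly slower than the rate of these quadratics. Inside the interval we prove an explicit upper bound that improves the known ones.
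\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x):=f(x)+h(x),
\end{equation}
in which $f$ is smooth, $h:\R^d\to\R\cup\{+\infty\}$ is closed, proper and convex, and the optimal value $F_*$ is finite. For $0\le m\le L$, let $\mathcal F_{-m,L}$ be the class of differentiable $f$ such that $f+\frac m2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. The value $m=L$ gives all $L$-smooth functions, and $m=0$ gives the convex ones. Given $x_1\in\operatorname{dom}h$ and a step size $\gamma\in(0,2/L)$, the proximal gradient method (PGM) is
\begin{equation}\label{eq:pgm}
x_{i+1}=\operatorname{prox}_{\gamma h}\bigl(x_i-\gamma\nabla f(x_i)\bigr),\qquad
\operatorname{prox}_{\gamma h}(x):=\operatorname*{argmin}_z\Bigl\{h(z)+\frac1{2\gamma}\|z-x\|^2\Bigr\}.
\end{equation}

The PL inequality \cite{polyak} gives linear convergence without strong convexity. For the PGM, see Bolte et al.\ \cite{bolte}, Karimi et al.\ \cite{karimi} and Li and Pong \cite{lipong}. Garrigos et al.\ \cite{garrigos} gave an explicit rate for convex $f$. Kong, Jiang and He \cite{kjh} improved it and treated nonconvex $f$, for all $\gamma\in(0,2/L)$. They used the performance estimation problem (PEP) of Drori and Teboulle \cite{drori}, and they left tight rates open.

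The PEP gives the exact rate of the PGM when $f$ is strongly convex \cite{thg}. Under the PL inequality only relaxations of it are available; for gradient descent they are studied in \cite{adz,hong,rubbens}. By a different route, building on the analysis of the proximal point method by Chen et al.\ \cite{chen}, Cortild and Ketels \cite[Theorem 4.1]{ck} recently proved that the exact rate of the PGM for $\gamma\le1/L$ is
\[
r^2,\qquad r:=\frac{1+\gamma m}{1+\gamma m+\gamma\mu},
\]
where $\mu$ is the PL constant. They pose the case $\gamma>1/L$ as an open problem. That range contains the step sizes recommended in \cite{kjh} under the PL inequality, and to our knowledge the bounds of \cite{kjh} are the best available on it.

One-dimensional quadratics show that the rate is at least $\max\{r^2,(\gamma L-1)^2\}$, and the strongly convex theory suggests that this is the exact rate. Our main contribution is to decide for which step sizes this is true. For all $m\in[0,L]$ and $\mu\in(0,L)$, we find explicit thresholds $1/L<\gamma_1<\gamma_2<2/L$ such that
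\[
\text{the worst-case rate equals }\max\{r^2,(\gamma L-1)^2\}\quad\Longleftrightarrow\quad\gamma\notin(\gamma_1,\gamma_2).
\]
This holds for one iteration, for any fixed number of iterations, and asymptotically. Inside $(\gamma_1,\gamma_2)$ we do not find the exact rate. We prove an upper bound there that meets the exact rate at both ends, and we find the leading term of the rate for ill-conditioned nonconvex problems with $\gamma$ near $2/L$. For $\mu<L$, our bounds are strictly smaller than those of \cite[Theorems 1 and 3]{kjh} at every step size. Table~\ref{tab} lists the exact rates.

\begin{table}[ht]
\centering\small
\caption{Exact worst-case rates of the PGM under the PL inequality, with $\kappa=\mu/L<1$.}\label{tab}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{llll}
\toprule
Class of $f$ & Exact rate & Range in this paper & Range known before\\
\midrule
$\mathcal F_{-L,L}$ & $\bigl(\frac{1+\gamma L}{1+\gamma L+\gamma\mu}\bigr)^2$ & $\gamma L\le\frac{1+\sqrt5}2$ & $\gamma L\le1$ \cite{ck}\\
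 & $(\gamma L-1)^2$ & $\gamma L\ge1+\frac1{\sqrt{1+\kappa}}$ & none\\
\midrule
$\mathcal F_{0,L}$ & $\frac1{(1+\gamma\mu)^2}$ & $\gamma L\le\sqrt2$ & $\gamma L\le1$ \cite{ck}\\
 & $(\gamma L-1)^2$ & $\gamma L\ge1+\frac2{1+\sqrt{1+8\kappa}}$ & none\\
\bottomrule
\end{tabular}

\smallskip
None of the four ranges can be enlarged within $0<\gamma L<2$.
\end{table}

Sect.~\ref{sec:prelim} defines the thresholds and collects the tools. Sect.~\ref{sec:upper} proves the upper bounds and discusses the choice of step size. Sect.~\ref{sec:lower} shows that the thresholds are sharp, and Sect.~\ref{sec:concl} concludes.

\textbf{Notation.} We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\dist$ for the Euclidean inner product, norm and distance, with $\dist(0,\emptyset)=+\infty$. We put $\partial F=\nabla f+\partial h$.

\section{Preliminaries}\label{sec:prelim}

The following setting covers convex and nonconvex $f$ together.

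\begin{condition}\label{cond}
We have $f\in\mathcal F_{-m,L}$ with $0\le m\le L$, the function $h$ is closed, proper and convex, and $x_1\in\operatorname{dom}h$. For some $\mu\in(0,L)$, the PL inequality
\begin{equation}\label{eq:PL}
\dist(0,\partial F(x))^2\ge2\mu\,(F(x)-F_*)
\end{equation}
holds on $X=\{x:F(x)\le F(x_1)\}$.
\end{condition}

For fixed $m,L,\mu$, the worst-case rate per iteration over $N$ iterations is
\[
\tau_N(\gamma):=\sup\left(\frac{F(x_{N+1})-F_*}{F(x_1)-F_*}\right)^{1/N}.
\]
The supremum is over all dimensions and all $(f,h,x_1)$ that satisfy Condition~\ref{cond} with $F(x_1)>F_*$. The iterates stay in $X$ (see Sect.~\ref{sec:onestep}), so $\tau_N\le\tau_1$.

We use the abbreviations
\[
\beta=\gamma L-1,\qquad M=1+\gamma m,\qquad p=\frac M{M+\gamma L},\qquad r=\frac M{M+\gamma\mu}.
\]
Let $q=q(\mu)$ be the unique positive root of
\[
Q(z):=(1+2\gamma m+2\gamma\mu)z^2-\gamma mz-M.
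\]
Equivalently,
\begin{equation}\label{eq:q}
2\gamma\mu q^2=(1-q)(M+q+2\gamma mq).
\end{equation}
The function $q(\mu)$ is continuous and decreasing, and it tends to $1$ as $\mu\downarrow0$. The two thresholds are
\[
\gamma_1=\frac{m+\sqrt{m^2+2L(L+m)}}{L(L+m)},\qquad\gamma_2=\frac{1+\beta_2}L,
\]
where $\beta_2\in(0,1)$ is the positive root of $2(\mu+m)z^2+(L-m)z-(L+m)$.

Direct expansion gives
\begin{align*}
(M+\gamma L)(\beta-p)&=L(L+m)\gamma^2-2m\gamma-2,\\
Q(\beta)&=\gamma\bigl(2(\mu+m)\beta^2+(L-m)\beta-(L+m)\bigr),\\
Q(r)&=-r^2\gamma^2\mu(m+\mu)/M<0<Q(1).
\end{align*}
Together with $\mu<L$ and $\gamma L<2$, these show that
\begin{equation}\label{eq:order}
\tfrac13<p<r<q<1,\qquad\gamma\le\gamma_1\iff\beta\le p,\qquad\gamma\ge\gamma_2\iff\beta\ge q.
\end{equation}
In particular $1/L<\gamma_1<\gamma_2<2/L$.

\begin{fact}[{\cite[Theorem 2.1.5]{nesterov}}]\label{fact}
Let $K>0$ and let $\chi:\R^d\to\R$ be differentiable, with $\chi$ and $\frac K2\|\cdot\|^2-\chi$ convex. Then for all $v,z$,
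\begin{gather*}
\tfrac1{2K}\|\nabla\chi(z)-\nabla\chi(v)\|^2\le\chi(z)-\chi(v)-\langle\nabla\chi(v),z-v\rangle\le\tfrac K2\|z-v\|^2,\\
\langle\nabla\chi(z)-\nabla\chi(v),z-v\rangle\ge\tfrac1K\|\nabla\chi(z)-\nabla\chi(v)\|^2.
\end{gather*}
\end{fact}

The next estimate for the Moreau envelope is due to Chen et al.\ \cite[Appendix B.2]{chen}, and a variant of it underlies \cite[Theorem 4.1]{ck}. We include a proof because we assume \eqref{eq:PL} only on $X$.

\begin{lemma}\label{lem:env}
Suppose that Condition~\ref{cond} holds and $F_*=0$. For $y\in X$ and $\lambda>0$,
\[
F(y)\ge\Bigl(1+\frac\mu\lambda\Bigr)\min_z\Bigl\{F(z)+\frac\lambda2\|z-y\|^2\Bigr\}.
\]
\end{lemma}

\begin{proof}
Call the minimum $E(\lambda)$. Since $F$ is closed and nonnegative, it is attained at some $z_\lambda$, and $F(z_\lambda)\le E(\lambda)\le F(y)$. The function $E$ is concave, hence locally Lipschitz on $(0,\infty)$, and $E'(\lambda)=\frac12\|z_\lambda-y\|^2$ wherever it is differentiable.

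We have $z_\lambda\in X$ and $\lambda(y-z_\lambda)\in\partial F(z_\lambda)$. So \eqref{eq:PL} gives $E\le(\lambda^2/\mu+\lambda)E'$ almost everywhere. This says that $(1+\mu/\lambda)E(\lambda)$ is nondecreasing. Its limit as $\lambda\to\infty$ is at most $F(y)$.
\end{proof}

A smooth convex function lies below the convex hull of its quadratic upper models; this is the idea behind the extension formula of \cite{azagra}. We need it in the following form.

\begin{lemma}\label{lem:hull}
Let $\chi$ be as in Fact~\ref{fact}, let $z_0=\sum_i\alpha_iv_i$ be a convex combination, and let $a_i=\|\nabla\chi(v_i)\|/K$. For $\nu>K$,
\[
\sup_z\Bigl\{\chi(z)-\frac\nu2\|z-z_0\|^2\Bigr\}\le\sum_i\alpha_i\Bigl(\chi(v_i)-\frac K2a_i^2\Bigr)+\frac{K\nu}{2(\nu-K)}\Bigl(\sum_i\alpha_ia_i\Bigr)^2.
\]
\end{lemma}

\begin{proof}
Fix $z$, and put $u_i=\nabla\chi(v_i)/K$ and $e=z-z_0+\sum_i\alpha_iu_i$. Then $z=\sum_i\alpha_i(v_i-u_i+e)$. Convexity and the upper bound in Fact~\ref{fact} give
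\[
\chi(z)\le\sum_i\alpha_i\chi(v_i-u_i+e)\le\sum_i\alpha_i\Bigl(\chi(v_i)-\frac K2a_i^2\Bigr)+\frac K2\|e\|^2.
\]
By the triangle and Cauchy--Schwarz inequalities, $\|e\|^2\le\frac\nu K\|z-z_0\|^2+\frac\nu{\nu-K}(\sum_i\alpha_ia_i)^2$.
\end{proof}

\section{Linear Convergence under the PL Inequality}\label{sec:upper}

The proofs of \cite[Theorems 1 and 3]{kjh} use \eqref{eq:PL} only at $x_2$. We also use it, through Lemma~\ref{lem:env}, along the proximal path of $F$ that starts at a suitable point of the segment $[x_1,x_2]$. An intermediate point of the step also appears in the analysis of gradient descent in \cite[Theorem 3.1]{ck}. That argument needs the whole objective to be smooth.

\subsection{A One-Step Inequality}\label{sec:onestep}

Multiplying $f$ and $h$ by $\gamma$ replaces $(\gamma,L,m,\mu)$ by $(1,\gamma L,\gamma m,\gamma\mu)$. It changes neither the iterates nor $\beta,M,p,r,q$. In this subsection we assume Condition~\ref{cond} and
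\begin{equation}\label{eq:norm}
\gamma=1,\qquad F_*=0,\qquad L=1+\beta\in[1,2).
\end{equation}
Set $K=L+m=M+\beta$ and $g=x_1-x_2$. By \eqref{eq:pgm}, $g-\nabla f(x_1)\in\partial h(x_2)$. Define
\begin{align*}
\chi(z)&=f(x_1)+\langle\nabla f(x_1),z-x_1\rangle+\tfrac L2\|z-x_1\|^2-f(z),\\
H(z)&=h(z)-h(x_2)-\langle g-\nabla f(x_1),z-x_2\rangle.
\end{align*}
Both functions are convex and nonnegative, and $\chi(x_1)=H(x_2)=0$. Fact~\ref{fact} applies to $\chi$, and $\nabla\chi(x_1)=0$, so $\chi\ge\|\nabla\chi\|^2/(2K)$ everywhere.

Translate the origin so that $x_1=g/L$. Then $x_2=-\beta x_1$, and for some constant $C$,
\begin{equation}\label{eq:form}
F(z)=C+\tfrac L2\|z\|^2-\chi(z)+H(z).
\end{equation}
Every $z\in[x_1,x_2]$ satisfies $\|z\|\le\|x_1\|$ and $H(z)\le H(x_1)$. Hence $[x_1,x_2]\subset X$.

Put
\[
b=\|\nabla\chi(x_2)\|/K,\qquad Z=\|g\|^2-b^2.
\]
Fact~\ref{fact} gives $-\langle\nabla\chi(x_2),g\rangle\ge Kb^2$, and therefore $Z\ge0$. Since $0\in\partial H(x_2)$, the vector $-\beta g-\nabla\chi(x_2)$ belongs to $\partial F(x_2)$. Thus \eqref{eq:PL} yields
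\begin{equation}\label{eq:PLx2}
2\mu F(x_2)\le\beta^2\|g\|^2+(K^2-2\beta K)b^2=\beta^2Z+M^2b^2.
\end{equation}

The next lemma gives a two-parameter family of inequalities in the same quantities $Z$ and $b^2$.

\begin{lemma}\label{lem:key}
Let $0\le s\le1/L$ and $\lambda>m$. Set
\[
t=1-s,\quad\sigma=\frac\mu\lambda,\quad\nu=\lambda+L,\quad\vartheta=\frac{1+\lambda s}\nu,\quad\theta=\frac{s(\lambda-m)}{(1+\sigma)(1+\lambda s)},
\]
and suppose that
\begin{equation}\label{eq:adm}
(1+\sigma)(\vartheta-s\theta)\le t+\sigma.
\end{equation}
Then
\begin{equation}\label{eq:key}
tF(x_1)\ge(t+\sigma)F(x_2)+\tfrac12G(L)Z+\tfrac12G(-m)b^2,
\end{equation}
where
\[
G(c)=(t+\sigma)(2-c)-\sigma s(2-cs)-(1+\sigma)\frac{(1-cs)^2}{\lambda+c}.
\]
\end{lemma}

\begin{proof}
We first record two identities. Let $\eta=1-sL\ge0$ and $\Lambda=(1+\sigma)\nu/(\lambda-m)$. From $L(2-L)=1-\beta^2$ and $Ls(2-Ls)=1-\eta^2$ we get
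\begin{equation}\label{eq:GL}
L\,G(L)=t-(t+\sigma)\beta^2-\frac{L-\mu}\nu\eta^2.
\end{equation}
Substituting $1-cs=(1+\lambda s)-s(\lambda+c)$ in the definition of $G$ gives
\[
G(c)=(t+\sigma)(2-c)+2s-cs^2+(1+\sigma)\Bigl(\lambda s^2-\frac{(1+\lambda s)^2}{\lambda+c}\Bigr),
\]
and hence
\begin{equation}\label{eq:Gdiff}
G(-m)-G(L)=K\,(s^2+t+\sigma-\Lambda\vartheta^2).
\end{equation}

Now let $y=tx_1+sx_2=\eta x_1$ and $z_0=\lambda y/\nu=x_1-\vartheta g$. Put
\[
\Psi=\sup_z\Bigl\{\chi(z)-\frac\nu2\|z-z_0\|^2\Bigr\}.
\]
Apply Lemma~\ref{lem:env} at $y\in X$, use $H\ge0$ in \eqref{eq:form}, and complete the square. This gives
\[
F(y)\ge(1+\sigma)C+\frac{\lambda+\mu}\nu\cdot\frac L2\|y\|^2-(1+\sigma)\Psi.
\]
By convexity $H(y)\le tH(x_1)$, so
\[
tH(x_1)\ge\sigma C-\frac{L-\mu}\nu\cdot\frac{\eta^2\|g\|^2}{2L}+\chi(y)-(1+\sigma)\Psi.
\]
From \eqref{eq:form} we have $H(x_1)=F(x_1)-C-\|g\|^2/(2L)$ and $C=F(x_2)-\beta^2\|g\|^2/(2L)+\chi(x_2)$. Inserting these and using \eqref{eq:GL}, we obtain
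\begin{equation}\label{eq:R}
tF(x_1)\ge(t+\sigma)F(x_2)+\tfrac12G(L)\|g\|^2+R,\qquad R:=\chi(y)+(t+\sigma)\chi(x_2)-(1+\sigma)\Psi.
\end{equation}

It remains to bound $R$. Since $sL\le1$, we have $\vartheta\ge s$ and
\[
0\le(1+\sigma)\theta\le\frac{\lambda s}{1+\lambda s}\le\frac\lambda\nu<1.
\]
Therefore $\theta':=\vartheta-s\theta\ge0$ and $\theta+\theta'=\vartheta+t\theta\le(1+\lambda)/\nu\le1$. So
\[
z_0=(1-\theta-\theta')x_1+\theta y+\theta'x_2
\]
is a convex combination, and Lemma~\ref{lem:hull} applies with $\nu-K=\lambda-m$. Let $a=\|\nabla\chi(y)\|/K$. The numbers $\chi(y)-Ka^2/2$ and $\chi(x_2)-Kb^2/2$ are nonnegative. In the resulting lower bound for $R$ their coefficients are $1-(1+\sigma)\theta$ and $t+\sigma-(1+\sigma)\theta'$. Both coefficients are nonnegative, the second by \eqref{eq:adm}. Dropping these two terms gives
\[
\frac{2R}K\ge a^2+(t+\sigma)b^2-\Lambda(\theta a+\theta'b)^2
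=(s^2+t+\sigma-\Lambda\vartheta^2)b^2+\Bigl(1-\frac{s\theta}\vartheta\Bigr)(a-sb)^2.
\]
The equality uses $\theta a+\theta'b=\vartheta b+\theta(a-sb)$ and $\Lambda\vartheta\theta=s$. The last term is nonnegative, so \eqref{eq:Gdiff} gives $2R\ge(G(-m)-G(L))b^2$. With \eqref{eq:R}, this is \eqref{eq:key}.
\end{proof}

\subsection{Rates and Step Sizes}

Two choices of $(s,\lambda)$ suffice to cover all step sizes.

\begin{theorem}\label{thm:upper}
Suppose that Condition~\ref{cond} holds and $x_2$ is given by \eqref{eq:pgm}. Then
\[
F(x_2)-F_*\le\rho(\gamma)\,(F(x_1)-F_*),
\]
where $\rho$ is defined as follows.
\begin{enumerate}
\item If $\gamma\in(0,\gamma_1]$, then $\rho(\gamma)=r^2$.
\item If $\gamma\in(\gamma_1,\gamma_2)$, then
\[
\rho(\gamma)=\frac{A+B}{Aq^{-2}+Br^{-2}}<q^2,\qquad A=\frac{\beta^2-p^2}{pr},\qquad B=\frac{2(q-\beta)(q+2\beta)}{3q^2}.
\]
\item If $\gamma\in[\gamma_2,2/L)$, then $\rho(\gamma)=\beta^2$.
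\end{enumerate}
\end{theorem}

\begin{proof}
If $\gamma<1/L$, we replace $L$ by $1/\gamma$. This preserves Condition~\ref{cond} and the value of $r$, and we remain in the first case. So we may assume \eqref{eq:norm}.

1. Take $s=0$ and $\lambda=M$ in Lemma~\ref{lem:key}. Then $1+\sigma=1/r$, and \eqref{eq:adm} holds because $\vartheta=1/(M+L)<1$. We have $G(-m)=M/r$, and \eqref{eq:GL} gives $LG(L)=(p-\beta^2)/r$. By \eqref{eq:key} and then \eqref{eq:PLx2},
\[
rF(x_1)\ge F(x_2)+\frac M2b^2+(p-\beta^2)\frac Z{2L}
\ge\Bigl(1+\frac\mu M\Bigr)F(x_2)+\Bigl(p-\beta^2-\frac{L\beta^2}M\Bigr)\frac Z{2L}.
\]
Since $1+L/M=1/p$, we have shown for every $\beta\in[0,1)$ that
\begin{equation}\label{eq:I}
F(x_1)\ge\frac{F(x_2)}{r^2}-A\,\frac Z{2L}.
\end{equation}
If $\gamma\le\gamma_1$, then $A\le0$ by \eqref{eq:order}, and the first claim follows.

2. We next prove that
\begin{equation}\label{eq:II}
F(x_1)\ge\frac{F(x_2)}{q^2}+B\,\frac Z{2L}\qquad\text{whenever }\frac q3\le\beta\le q.
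\end{equation}
Take $s=1/(1+q)\le1/L$ and $\lambda=\mu q/(1-q)$. Using \eqref{eq:q}, we find
\[
t=qs,\quad1+\sigma=\frac1q,\quad t+\sigma=\frac sq=\frac t{q^2},\quad\lambda-m=\frac{M+q}{2q}\ge1,\quad\theta=\frac{M+q}{2(1+q+\lambda)}.
\]
Also $\nu\ge2$, $\eta=1-sL=s(q-\beta)$ and $\vartheta-s=\eta/\nu$. Condition \eqref{eq:adm} reads $\vartheta-s\le s\theta$, which is
\[
2(q-\beta)\Bigl(1+\frac{q-\beta}\nu\Bigr)\le M+q.
\]
It holds because the left side is at most $2\cdot\frac{2q}3\cdot\frac43<2q\le M+q$.

Since $1+ms=s(M+q)$, the definition of $G$ gives
\[
\frac q{s^2}\,G(-m)=(1+q)(2+m)-(1-q)(2+2q+m)-2q(1+m+q)=0.
\]
By \eqref{eq:GL}, together with $(L-\mu)/\nu\le L/(1+L)\le2/3$ and $1+q\ge2q$,
\[
\frac{L\,G(L)}t=1-\frac{\beta^2}{q^2}-\frac{L-\mu}\nu\cdot\frac{(q-\beta)^2}{q(1+q)}\ge\frac{q^2-\beta^2}{q^2}-\frac{(q-\beta)^2}{3q^2}=B.
\]
Dividing \eqref{eq:key} by $t$ proves \eqref{eq:II}.

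For $\gamma\in(\gamma_1,\gamma_2)$ we have $\frac13<p<\beta<q$. So \eqref{eq:II} applies and $A,B>0$. Adding $B$ times \eqref{eq:I} to $A$ times \eqref{eq:II} eliminates $Z$ and gives the second claim. The inequality $\rho<q^2$ follows from $r<q$.

3. If $\gamma\ge\gamma_2$, then $q(\mu)\le\beta<1$, so $q(\tilde\mu)=\beta$ for some $\tilde\mu\in(0,\mu]$. Condition~\ref{cond} also holds with $\tilde\mu$. For this constant, \eqref{eq:II} states that $F(x_1)\ge F(x_2)/\beta^2$.
\end{proof}

The first and third cases are tight. For $f(x)=-mx^2/2$ and $h(x)=(m+\mu)x^2/2$, which is the example of \cite{ck}, the PGM gives $x_{i+1}=rx_i$. For $f(x)=Lx^2/2$ and $h=0$, it gives $x_{i+1}=-\beta x_i$. Hence, for all $\gamma$ and $N$,
\begin{equation}\label{eq:sandwich}
\max\{r^2,\beta^2\}\le\tau_N(\gamma)\le\rho(\gamma),
\end{equation}
with equality throughout when $\gamma\notin(\gamma_1,\gamma_2)$.

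\begin{remark}
The proof of the first case does not use $\mu<L$. So $r^2$ is the exact rate on $(0,\gamma_1]$ for every $\mu>0$.
\end{remark}

\begin{remark}
The residual-based inequality called RPL in \cite{kjh} implies \eqref{eq:PL} with the same constant \cite[Sect.~2]{kjh}, and the two coincide when $h=0$. So Theorem~\ref{thm:upper} also holds under the RPL inequality, and $\beta^2$ is the exact rate under it for $\gamma\ge\gamma_2$.
\end{remark}

Because \eqref{eq:sandwich} is two-sided, we can compare a given step size with the best constant step size for the true worst case.

\begin{proposition}\label{prop:step}
Let $\kappa=\mu/L<1$, $\varphi=(1+\sqrt5)/2$ and $N\ge1$.
\begin{enumerate}
\item If $m=L$, then $\tau_N(\varphi/L)=(1+\kappa/\varphi)^{-2}$, and every $\gamma\in(0,2/L)$ satisfies
\[
|\log\tau_N(\gamma)|\le1.08\,|\log\tau_N(\varphi/L)|.
\]
\item If $m=0$, then $\tau_N(\gamma_2)=4/(1+\sqrt{1+8\kappa})^2$. Both this value and $\inf_{0<\gamma<2/L}\tau_N(\gamma)$ equal $1-4\kappa+O(\kappa^2)$.
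\end{enumerate}
\end{proposition}

\begin{proof}
The values at $\gamma_1=\varphi/L$ and at $\gamma_2$ follow from \eqref{eq:sandwich}. For every $\gamma<2/L$,
\[
\tau_N(\gamma)\ge r^2>\Bigl(1+\frac{2\mu}{L+2m}\Bigr)^{-2}.
\]
For $m=L$, concavity gives $\log(1+2\kappa/3)\le\frac{2\varphi}3\log(1+\kappa/\varphi)$, and $2\varphi/3<1.08$. For $m=0$, both $(1+2\kappa)^{-2}$ and $\tau_N(\gamma_2)$ expand as $1-4\kappa+O(\kappa^2)$.
\end{proof}

\textbf{Comparison.} For $m\in\{0,L\}$, the rate in \cite[Theorems 1 and 3]{kjh} is $\max\{S_1,S_2\}$, where
\[
S_1=\frac{M^2}{M^2+\gamma\mu(2+\gamma m)},\qquad S_2=\frac{\beta^2}{\beta^2+\kappa(1-\beta^2)}.
\]
By \eqref{eq:q},
\[
\frac1{q^2}-1=\frac{2\gamma\mu}{1+\gamma m\frac{1+2q}{1+q}}\ge\frac{2\gamma\mu}{1+\frac32\gamma m}\ge\frac{\gamma\mu(2+\gamma m)}{M^2}.
\]
Thus $\rho<q^2\le S_1$ for $\gamma<\gamma_2$, and $\rho=\beta^2<S_2$ for $\gamma\ge\gamma_2$. The improvement is strict at every step size, and $\log\rho/\log S_2\to L/\mu$ as $\gamma\to2/L$.

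For $\gamma\le1/L$, our rate is that of \cite{ck}. For small $\kappa$ and nonconvex $f$, the best rates over all step sizes in \cite{kjh} and \cite{ck} are $1-\frac{\sqrt3}2\kappa$ and $1-\kappa$ to first order. Proposition~\ref{prop:step} gives $1-(\sqrt5-1)\kappa$. For convex $f$, the three values are $1-3\kappa$, $1-2\kappa$ and $1-4\kappa$.

\section{Sharpness of the Thresholds}\label{sec:lower}

We now show that the left inequality in \eqref{eq:sandwich} is strict on all of $(\gamma_1,\gamma_2)$. We again scale so that $\gamma=1$. Points of $\R^2$ are written $x=(\xi,y)$, and in this section
\[
f(\xi,y)=\tfrac L2\xi^2-\tfrac m2y^2\in\mathcal F_{-m,L},\qquad\text{so that}\quad x-\nabla f(x)=(-\beta\xi,My).
\]
Call $\varrho\in(0,1)$ \emph{attainable} if there is a closed, proper and convex $h$ with the following properties: $F=f+h$ has $F_*=0$, it satisfies \eqref{eq:PL} on all of $\R^2$, and some PGM sequence satisfies $F(x_{i+1})=\varrho^2F(x_i)>0$ for all $i$. In that case $\tau_N\ge\varrho^2$ for every $N$.

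\begin{theorem}\label{thm:lower}
Let $0\le m\le L$, $0<\mu<L$ and $\gamma\in(\gamma_1,\gamma_2)$. Then some $\varrho>\max\{r,\beta\}$ is attainable. Consequently, for every $N\ge1$ and $\gamma\in(0,2/L)$,
\[
\tau_N(\gamma)=\max\{r^2,\beta^2\}\quad\Longleftrightarrow\quad\gamma\notin(\gamma_1,\gamma_2).
\]
The same equivalence holds for $\inf_N\tau_N(\gamma)$.
\end{theorem}

The equivalences follow from the first assertion and \eqref{eq:sandwich}. By \eqref{eq:order}, it suffices to prove the first assertion for $p<\beta\le r$ and for $r<\beta<q$.

\subsection{The Case $p<\beta\le r$}

We bend the valley of a quadratic so that it follows the zigzag of the iterates.

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $p<\beta\le r$]
\emph{Parameters.} Let $\bar\omega=(1-\beta/r)/L\ge0$, so that $L(1-\bar\omega)=\beta(1+1/r)$. Since $\beta>p$,
\[
L\bar\omega<1-\frac pr=\frac{L-\mu}{M+L},\qquad2M+L=(1+p)(M+L)<L(M+L).
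\]
Hence $\bar\omega(2M+L)<L-\mu$. As $(1+r)/(1-r)=(2M+\mu)/\mu$, this is equivalent to
\[
\bar\omega\,\frac{1+r}{1-r}<\frac{(L-\mu)(1-\bar\omega)}\mu.
\]
Choose $k>0$ strictly between these two numbers. Then choose $\omega_*>\bar\omega$ so close to $\bar\omega$ that
\begin{equation}\label{eq:k}
0<\omega_*<k\,\frac{1-r}{1+r},\qquad k\mu<(L-\mu)(1-\omega_*).
\end{equation}

Consider the functions $S\in C^1(\R)$ with $S(\cdot+1)=-S$, $|S|\le1$ and $S(0)=1$. They form a convex set, on which $\int_r^1S(\log_ru)\,du$ comes arbitrarily close to both $1-r$ and $-(1-r)$. By \eqref{eq:k}, we can fix one for which this integral equals $(1+r)\omega_*/k$. For $\varrho$ slightly larger than $r$, define
\[
\omega(y)=k\int_0^yS(\log_\varrho u)\,du\qquad(y\ge0).
\]
Then $\omega(\varrho y)=-\varrho\,\omega(y)$, $|\omega'|\le k$ and $\omega'(\varrho^i)=(-1)^ik$. Also $|y\omega''(y)|$ is bounded, uniformly as $\varrho\downarrow r$. Moreover
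\[
\omega(1)=\frac k{1+\varrho}\int_\varrho^1S(\log_\varrho u)\,du\longrightarrow\omega_*\qquad(\varrho\downarrow r).
\]
Define $L'$, $\varepsilon>0$ and $\mu'$ by
\begin{equation}\label{eq:params}
\begin{gathered}
L'=\frac{\beta(1+1/\varrho)}{1-\omega(1)},\qquad
\varepsilon^2kL'\Bigl(1-\omega(1)-\frac{k\mu}{L'-\mu}\Bigr)=M+\mu-\frac M\varrho,\\
\mu'=\mu+\frac{\varepsilon^2k^2L'\mu}{L'-\mu}.
\end{gathered}
\end{equation}
As $\varrho\downarrow r$, the number $L'$ tends to $L(1-\bar\omega)/(1-\omega_*)>L$. The large bracket in \eqref{eq:params} has a positive limit by \eqref{eq:k}, and $M+\mu-M/\varrho\downarrow0$. So $\varepsilon$ is well defined and tends to $0$. Below, $\varrho$ is taken sufficiently close to $r$.

\emph{The function.} Let $D=\{(\xi,y):|\xi|\le y\}$ and
\[
\Phi(\xi,y)=\frac{L'}2\bigl(\xi-\varepsilon\omega(y)\bigr)^2+\frac{\mu'}2y^2.
\]
Put $h=\Phi-f$ on $D$ and $h=+\infty$ elsewhere. On $D\setminus\{0\}$, the Hessian of $\Phi-f$ is $\operatorname{diag}(L'-L,\,m+\mu)+O(\varepsilon)$ uniformly, so it is positive definite. Since $h$ is continuous on $D$, it is closed and convex. Clearly $F_*=F(0)=0$.

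\emph{The PL inequality.} At a boundary point $(\pm y,y)\ne0$, the normal cone of $D$ is generated by $n=(\pm1,-1)$. There $\langle\nabla\Phi,n\rangle=(L'-\mu'+O(\varepsilon))y>0$. Hence $\dist(0,\partial F)=\|\nabla\Phi\|$ on all of $D\setminus\{0\}$. With $v=\xi-\varepsilon\omega(y)$ and $j=\varepsilon\omega'(y)$,
\[
\|\nabla\Phi\|^2-2\mu\Phi=L'(L'-\mu+j^2L')\,v^2-2jL'\mu'\,vy+\mu'(\mu'-\mu)\,y^2.
\]
This quadratic form in $(v,y)$ has positive diagonal entries. By \eqref{eq:params}, its determinant is $L'^2\mu'\mu(\varepsilon^2k^2-j^2)\ge0$. So \eqref{eq:PL} holds everywhere.

\emph{The iterates.} The points $x_i=((-\varrho)^i\varepsilon,\varrho^i)$ are interior to $D$. By \eqref{eq:params},
\begin{align*}
\nabla\Phi(x_i)&=\Bigl((-\varrho)^i\varepsilon L'(1-\omega(1)),\ \varrho^i\bigl[\mu'-\varepsilon^2kL'(1-\omega(1))\bigr]\Bigr)\\
&=\Bigl((-\varrho)^i\varepsilon\beta(1+1/\varrho),\ \varrho^iM(1/\varrho-1)\Bigr)=\operatorname{diag}(-\beta,M)\,(x_{i-1}-x_i).
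\end{align*}
This is the relation $x_i+\nabla h(x_i)=x_{i-1}-\nabla f(x_{i-1})$, so $(x_i)$ is a PGM sequence. Finally, $\Phi(-\varrho\xi,\varrho y)=\varrho^2\Phi(\xi,y)$. Thus $\varrho>r\ge\beta$ is attainable.
\end{proof}

\subsection{The Case $r<\beta<q$}

Here the iterates oscillate widely in $\xi$, and $h$ is an envelope of slightly tilted tangent planes of a parabola in $y$. We state the construction quantitatively because it is used twice.

\begin{lemma}\label{lem:tilt}
There is an absolute constant $c_0>0$ with the following property. Let $\frac13<\beta<\varrho<1$, $\mu<\mu'<L$ and $c=m+\mu'$. Put
\[
w=\frac{1-\varrho}{1+\varrho},\qquad\bar a=\frac{M/\varrho-1}c,\qquad\zeta=\frac{1-\bar a}w.
\]
If $|\zeta|<1$ and
\begin{equation}\label{eq:small}
\frac{1-\beta/\varrho}{c\,(1-\zeta^2)}\le c_0\Bigl(1-\frac\mu{\mu'}\Bigr)^2,
\end{equation}
then $\varrho$ is attainable.
\end{lemma}

\begin{proof}
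\emph{The function.} For $i\in\mathbb Z$ and $a\in\R$, let
\[
U_i(a)=\frac{(a-\varrho^i)^2-w^2\varrho^{2i}}{2\varrho^i}.
\]
For $i\ne j$,
\[
2\min_a(U_i+U_j)=\frac{(\varrho^i-\varrho^j)^2}{\varrho^i+\varrho^j}-w^2(\varrho^i+\varrho^j)\ge0.
\]
So at each $a$, at most one term of
\[
\psi(a):=\sum_{i\in\mathbb Z}(-1)^i\min\{U_i(a),0\}
\]
is nonzero. The inequality $U_i+U_j\ge0$ also gives
\begin{equation}\label{eq:psi}
(-1)^i\psi(a)\le U_i(a)\quad\text{for all }a,\text{ with equality if }U_i(a)\le0.
\end{equation}
The $i$th term is $w$-Lipschitz, is supported on $[(1-w)\varrho^i,(1+w)\varrho^i]$, and is bounded in absolute value by $w^2\varrho^i/2$. As $w<\frac12$, it follows that $\psi$ is $w$-Lipschitz and $|\psi(a)|\le w^2|a|$.

We have $U_0(\bar a)=-w^2(1-\zeta^2)/2<0$. So we can define $\varepsilon>0$ by $\varrho(1+c\varepsilon^2U_0(\bar a))=\beta$. Let
\[
h(\xi,y)=c\max_{a\in\R}\Bigl\{ay-\frac{a^2}2+\varepsilon\xi\psi(a)\Bigr\}
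=\frac c2y^2+c\max_{a\in\R}\Bigl\{\varepsilon\xi\psi(a)-\frac{(a-y)^2}2\Bigr\}.
\]
This is a finite convex function. Its subdifferential is the convex hull of the vectors $c(\varepsilon\psi(a),a)$, where $a$ ranges over the maximizers.

\emph{The iterates.} Let $x_i=((-\varrho)^i/\varepsilon,\varrho^i)$. At $x_i$, the expression in the last maximum equals
\[
\varrho^i\bigl((-1)^i\psi(a)-U_i(a)\bigr)-\tfrac12w^2\varrho^{2i}.
\]
By \eqref{eq:psi}, $a=\bar a\varrho^i$ is a maximizer, $\psi(\bar a\varrho^i)=(-\varrho)^iU_0(\bar a)$, and $h(x_i)=c(1-w^2)\varrho^{2i}/2$. Hence $x_i+\partial h(x_i)$ contains
\[
\Bigl(\frac{(-\varrho)^i}\varepsilon\bigl(1+c\varepsilon^2U_0(\bar a)\bigr),\ \varrho^i(1+c\bar a)\Bigr)
=\Bigl(-\beta\frac{(-\varrho)^{i-1}}\varepsilon,\ M\varrho^{i-1}\Bigr)=x_{i-1}-\nabla f(x_{i-1}).
\]
Thus $(x_i)$ is a PGM sequence, and $F(x_{i+1})=\varrho^2F(x_i)$.

\emph{The PL inequality.} Put $e=\varepsilon w$. The left side of \eqref{eq:small} equals $e^2/2$, so $e\le\sqrt{2c_0}\,(1-\mu/\mu')$. In particular we may assume $e\le1$. The inequality $\bar a<1+w$ rearranges to $(1-\varrho)(M+\varrho)<2\mu'\varrho$, which gives $w<\mu'$.

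Since $\psi$ is $w$-Lipschitz, every maximizer $a$ at $(\xi,y)$ satisfies $|a-y|\le e|\xi|$; otherwise moving $a$ towards $y$ would increase the value. For these $a$, and also for $a=y$,
\[
\varepsilon|\psi(a)|\le ew|a|\le e\,(|\xi|+\mu'|y|).
\]
Moreover $h-cy^2/2$ lies between $c\varepsilon\xi\psi(y)$ and $c\varepsilon\xi\psi(a)$ for a maximizer $a$. Write $T=\xi^2+\mu'^2y^2$, and recall that $1<L<2$ and $c<4$. With absolute implied constants, we obtain
\[
F(\xi,y)=\tfrac12(L\xi^2+\mu'y^2)+O(eT),\qquad v=(L\xi,\mu'y)+O(e\sqrt T)\quad\text{for all }v\in\partial F(\xi,y).
\]
Hence $F\ge(\frac14-O(e))T$, and
\[
\|v\|^2-2\mu F\ge L(L-\mu)\xi^2+\mu'(\mu'-\mu)y^2-O(eT)\ge\Bigl(1-\frac\mu{\mu'}-O(e)\Bigr)T.
\]
If $c_0$ is small enough, then $F>0=F(0)$ away from the origin and \eqref{eq:PL} holds on $\R^2$.
\end{proof}

To check the hypotheses of Lemma~\ref{lem:tilt}, we use the identity
\begin{equation}\label{eq:zeta}
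1-\zeta=\frac{M+m\varrho-(1+2m+2\mu')\varrho^2}{c\,\varrho(1-\varrho)}.
\end{equation}
It shows that $\zeta<1$ exactly when $\varrho<q(\mu')$.

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $r<\beta<q$]
Fix $\mu'\in(\mu,L)$ with $\beta<q(\mu')$, and let $\varrho\downarrow\beta$. The limit of $\zeta$ is less than $1$ by \eqref{eq:zeta}. It is positive because $\beta>r>M/(M+\mu')$. So the left side of \eqref{eq:small} tends to $0$. By Lemma~\ref{lem:tilt}, every $\varrho>\beta$ close enough to $\beta$ is attainable.
\end{proof}

For nonconvex $f$, the loss against the quadratic examples can be a constant factor in the number of iterations. Near $2/L$, Theorem~\ref{thm:upper} captures this factor exactly.

\begin{proposition}\label{prop:asym}
Let $m=L$. If $\kappa=\mu/L\to0$ and $\gamma L\to2$, at any relative speed, then uniformly in $N$,
\[
1-\tau_N(\gamma)=(1+o(1))\min\{\kappa,\,1-\beta^2\}.
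\]
In contrast, $1-\max\{r^2,\beta^2\}=(1+o(1))\min\{\frac43\kappa,\,1-\beta^2\}$.
\end{proposition}

\begin{proof}
With $\gamma=1$ we have $m=L\to2$, $M\to3$ and $\mu\sim2\kappa$. Thus $1-r^2\sim\frac43\kappa$. Equation \eqref{eq:q} gives $1-q\sim\mu/4$, that is, $1-q^2\sim\kappa$. Theorem~\ref{thm:upper} gives $\tau_N\le\max\{q^2,\beta^2\}$, which is the lower estimate for $1-\tau_N$.

For the upper estimate, fix $\delta>0$. Let $\mu'=(1+\delta)\mu$ and $\varrho=q((1+2\delta)\mu)$, so that $1-\varrho^2\sim(1+2\delta)\kappa$. We claim that eventually $\tau_N\ge\max\{\varrho^2,\beta^2\}$ for all $N$.

If $\varrho\le\beta$, this is \eqref{eq:sandwich}. Otherwise, \eqref{eq:zeta} gives
\[
1-\zeta=\frac{2\delta\mu\varrho}{c(1-\varrho)}\longrightarrow\frac{4\delta}{1+2\delta}\in(0,2).
\]
Also $c\to2$, $1-\beta/\varrho\to0$, and $1-\mu/\mu'=\delta/(1+\delta)$ is fixed. So Lemma~\ref{lem:tilt} eventually applies, which proves the claim. Letting $\delta\downarrow0$ completes the proof.
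\end{proof}

\section{Conclusion}\label{sec:concl}

Under the PL inequality, the worst-case rate of the PGM equals $\max\{r^2,(\gamma L-1)^2\}$ precisely when the step size lies outside $(\gamma_1,\gamma_2)$. For nonconvex $f$, the step size $(1+\sqrt5)/(2L)$ does not depend on $\mu$, and no constant step size in $(0,2/L)$ improves its worst-case exponent by more than $8\%$. For convex $f$, the step size $\gamma_2$ is optimal to first order in $\mu/L$.

The exact rate inside $(\gamma_1,\gamma_2)$ remains open. Our results place it strictly between $\max\{r^2,\beta^2\}$ and $q^2$. For convex $f$ this gap is of second order, since then $r^{-2}-q^{-2}=\gamma^2\mu^2$.

\end{document}
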